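# Risk-Aware Linear Bandits: Short Proofs of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Xu and Zhu introduced linear bandits under the mean-variance criterion and established two main guarantees: regret $\tilde O(dT^{2/3})$ for the explore-then-commit algorithm RISE, and an instance-dependent polylogarithmic bound for the elimination algorithm RISE++. We give short, elementary proofs of both, for the same algorithms and the same model. The regret is handled by centering the rewards at the mean of one action, which may depend on the data. The estimation error is handled by Gaussian moments. Apart from textbook inequalities, the only outside result we use is the Kiefer–Wolfowitz theorem, on which the algorithms are built. The proofs also show that shorter exploration gives regret $O((dT)^{2/3})$ for RISE and saves a factor $d\log d$ for RISE++.

## 1. Introduction

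A trader who repeatedly splits an order across venues cares about the stability of her proceeds as well as their size, and she has a very large number of splits to choose from. Ji, Xu and Zhu (2022a) model her problem as a bandit in which both the mean and the variance of the reward are affine in a $d$-dimensional action. A policy is scored by the empirical mean-variance of its $T$ rewards. Any regret analysis must meet two challenges.

- **Challenge 1. A Non-Additive Objective:** The empirical variance couples all rounds through the sample mean. Ji et al. expand its increments over time. They then bound a weighted sum over pairs of rounds, together with the correlations between past noise and future actions. The instance-dependent result needs a second, finer treatment of these terms.
- **Challenge 2. Estimating the Variance:** The variance parameter is fitted to squared residuals, which are dependent and biased. Ji et al. invoke the confidence set of Hsieh et al. (2019). That result rests on a self-normalized martingale inequality and on tail bounds for quadratic forms in sub-exponential variables.

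This paper resolves each challenge by a direct computation. Our contributions are the following.

- **Centering:** A sum of squared deviations can only increase when the sample mean is replaced by another number, even a random one. We use the mean of the *committed* action for RISE and the mean of the optimal action for RISE++. The resulting bound is additive over rounds (Proposition 2).
- **One Moment Bound:** The errors of the fitted values are linear or quadratic in the Gaussian noise, and we bound their $p$-th moments directly (Proposition 1). RISE needs only $p=2$, and RISE++ needs $p\approx 2\log T$.
- **Regret Bounds:** Theorems 1 and 2 contain the two main theorems of Ji et al. (2022a), which carry the same numbers. They also give better rates for other exploration lengths.

### 1.1. Related Literature

Mean-variance regret goes back to Sani et al. (2012), who analyzed explore-then-commit for unstructured arms. Vakili and Zhao (2016) proved lower bounds and, in their Lemma 2, an exact regret identity centered at the mean of the optimal arm. The case $n=0$, $b=a_*$ of our Proposition 2 follows from their identity by dropping a nonpositive term. That case does not suffice for RISE, because a nearly optimal action can have a very different mean. The data-dependent center removes this obstacle.

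The estimator we study is that of Hsieh et al. (2019), and our expansion of the squared residuals is the one behind their Lemma 2. We differ in how the terms are bounded. Weltz et al. (2023) treat a related estimator using sample splitting, which the algorithms here do not perform. Symmetrization with an independent copy is a standard device (see Vershynin 2018, Chapter 6), and our elimination step is the usual one (Lattimore and Szepesvári 2020, Chapter 22).

The only earlier analyses of RISE and RISE++ that we know of are Ji et al. (2022a) and its conference version (2022b). The latter covers RISE alone and has an extra $O(d^2)$ term. We do not address the non-stationary extension in the appendix of the former.

### 1.2. Organization

Section 2 states the model. Sections 3 and 4 derive the bounds for RISE and RISE++ from two propositions, and Section 5 concludes. The propositions are proved in the Online Companion, which follows the references.

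## 2. Problem Formulation: Linear Bandit

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$ for a random scalar or vector $Y$. The coordinatewise product of two vectors is $x\circ y$, and $x^2=x\circ x$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the parameters $\rho,\sigma,\omega,\lambda$ below and on the tuning constants of the algorithms. They do not depend on $d$, $T$, the action set or the unknown vectors. The original tunings contain $\log d$ and $\log T$, so we take $d,T\ge2$.

**Setup:** The action set $\mathcal A$ is a finite subset of the unit ball that spans $\mathbb R^d$. Unknown vectors with $\|\theta_*\|\le1$ and $\|\phi_*\|\le\omega$ determine the mean and variance of each action:
$$\mu_a=\langle a,\theta_*\rangle,\qquad \sigma_a^2=\langle a,\phi_*\rangle+\omega\le\sigma^2 .$$
The numbers $\omega$ and $\sigma=\sigma_{\max}$ are known. In round $t$ the learner picks $A_t$ from the history $\mathcal F_{t-1}$ and receives $X_t=\mu_{A_t}+\eta_t$. Given $\mathcal F_{t-1}$, the noise $\eta_t$ has law $\mathcal N(0,\sigma_{A_t}^2)$.

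Fix a risk tolerance $\rho\ge0$, and let $a_*$ minimize $\sigma_a^2-\rho\mu_a$, with minimum value $m_*$. Put $\psi_*=\phi_*-\rho\theta_*$ and
$$\Delta_a=\sigma_a^2-\rho\mu_a-m_*=\langle a-a_*,\psi_*\rangle,\qquad \Gamma_{a,b}=\mu_a-\mu_b .$$
Then $0\le\Delta_a\le D:=\sigma^2+2\rho$ and $|\Gamma_{a,b}|\le2$.

**Regret:** With $\bar X=T^{-1}\sum_{t}X_t$, the mean-variance and the regret of a policy $\pi$ are
$$\xi_\pi(T)=\sum_{t=1}^T(X_t-\bar X)^2-\rho\sum_{t=1}^TX_t,\qquad \mathcal R_\pi(T)=\xi_\pi(T)-\xi_{\pi^*}(T),$$
where $\pi^*$ always plays $a_*$.

## 3. Risk-Aware Explore-then-Commit (RISE) Algorithm

### 3.1. The Algorithm

**G-Optimal Design:** Let $\mathcal S\subseteq\mathcal A$ span a subspace of dimension $k$. For a distribution $Q$ on $\mathcal S$, set
$$g(Q)=\max_{a\in\mathcal S}\ a^\top\Big(\sum_{b\in\mathcal S}Q(b)bb^\top\Big)^{-1}a,$$
where the inverse is taken on that subspace and $g(Q)=\infty$ if it does not exist. The theorem of Kiefer and Wolfowitz (1960), as stated in Lattimore and Szepesvári (2020, Theorem 21.1), says that $\min_Q g(Q)=k$ and that some minimizer has at most $k(k+1)/2\le d^2$ support points. Let $Q$ be such a minimizer, or the point mass if $\mathcal S=\{0\}$. Cauchy–Schwarz, applied to the projection of $x$ onto the subspace, gives
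$$\langle a,x\rangle^2\le d\sum_{b\in\mathcal S}Q(b)\langle b,x\rangle^2\qquad(a\in\mathcal S,\ x\in\mathbb R^d).\tag{1}$$

**Exploration Step:** Both algorithms use the following routine, which we call $\mathrm{Explore}(\mathcal S,N,\lambda)$. Here $N>0$ and $\lambda\ge0$, and $\lambda=0$ is allowed only when $\mathcal S$ spans $\mathbb R^d$.

1. In a fixed order, play each $a\in\mathcal S$ exactly $\lceil NQ(a)\rceil$ times. This takes $n$ rounds, where $N\le n\le N+d^2$.
2. With sums over these rounds and $V=\lambda I+\sum_tA_tA_t^\top$, compute
$$\hat\theta=V^{-1}\sum_tX_tA_t,\qquad \hat\phi=V^{-1}\sum_t\Big(\big(X_t-\langle A_t,\hat\theta\rangle\big)^2-\omega\Big)A_t .$$
3. Return $\hat\psi=\hat\phi-\rho\hat\theta$.

**Algorithm:** RISE runs $\mathrm{Explore}(\mathcal A,N,0)$ and then plays $\hat a\in\arg\min_{a\in\mathcal A}\langle a,\hat\psi\rangle$ in all remaining rounds. Play stops at time $T$ even if exploration is unfinished. Since $g(Q)=d$, the tuning of Ji et al. is
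$$N=\tilde C^2d^3\log(d)\log^2(1/\delta)/\varepsilon^2,\qquad\delta=1/T,\qquad\varepsilon=\Theta(dT^{-1/3}),\tag{2}$$
where $\tilde C$ is a constant.

### 3.2. Regret Analysis

Our first ingredient controls the estimation error uniformly over actions. Define
$$\kappa=\sigma^2+\lambda,\qquad B=1+8\kappa+\rho\sqrt\kappa+\omega\sqrt\lambda .$$

**Proposition 1 (Moments of the Estimation Error).** *Let $\hat\psi$ be the output of $\mathrm{Explore}(\mathcal S,N,\lambda)$, and let $W=\max_{a\in\mathcal S}|\langle a,\hat\psi-\psi_*\rangle|$. For every even integer $p\ge2$,*
$$\|W\|_{L^p}\le Bpd/\sqrt N .$$

The second ingredient makes the regret additive.

**Proposition 2 (Centering).** *Fix a policy $\pi$ and an integer $0\le n\le T$. For every $\mathcal F_n$-measurable action $b$,*
$$\mathbb E[\mathcal R_\pi(T)]\le\sigma^2+(D+\sigma^2+8)\,n+\mathbb E\sum_{t=n+1}^T\big(\Delta_{A_t}+\Gamma_{A_t,b}^2\big).$$

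The proofs are in Online Companion A.1 and A.2.

Now consider RISE, whose exploration length $n$ is deterministic. If $n<T$, apply Proposition 2 with $b=\hat a$. Every $\Gamma$ term vanishes, since $A_t=\hat a$ for $t>n$. The definition of $\hat a$ gives $\Delta_{\hat a}\le2W$, so Proposition 1 with $p=2$ yields $\mathbb E\Delta_{\hat a}\le4Bd/\sqrt N$. If $n\ge T$, apply Proposition 2 with $T$ in place of $n$ and $b=a_*$. In both cases,
$$\mathbb E[\mathcal R_{\mathrm{RISE}}(T)]\lesssim\min\{n,T\}+\frac{dT}{\sqrt N}\le N+\min\{d^2,T\}+\frac{dT}{\sqrt N}.$$
The middle term is absorbed by the other two, because
$$\min\{d^2,T\}\le(dT)^{2/3}=N^{1/3}\big(dT/\sqrt N\big)^{2/3}\le N+dT/\sqrt N .$$
Under (2) we have $N=\Theta(dT^{2/3}\log(d)\log^2T)$. This proves the following.

**Theorem 1.** *For every $N>0$,*
$$\mathbb E[\mathcal R_{\mathrm{RISE}}(T)]\lesssim N+dT/\sqrt N .$$
*In particular, the tuning (2), with any constant $\tilde C>0$, gives*
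$$\mathbb E[\mathcal R_{\mathrm{RISE}}(T)]=O\big(dT^{2/3}\log(d)\log^2T\big)=\tilde O(dT^{2/3}).$$
*The choice $N=(dT)^{2/3}$ gives $O((dT)^{2/3})$.*

**Remark 1 (Comparison with the Original Proof).** Centering at $\mu_{\hat a}$ charges the whole cost of switching actions to the exploration rounds, at a constant price per round. As a result, the argument needs no sums over pairs of rounds. It also needs no high-probability event, which is why the value of $\tilde C$ is irrelevant.

## 4. Risk-Aware Successive Elimination (RISE++) Algorithm

### 4.1. The Algorithm

RISE++ has a ridge parameter $\lambda>0$ and a scale $M$, and starts from $\mathcal A_1=\mathcal A$. In phase $\ell=1,2,\dots$, it sets $\varepsilon_\ell=2^{-\ell}$, obtains $\hat\psi_\ell$ from $\mathrm{Explore}(\mathcal A_\ell,M/\varepsilon_\ell^2,\lambda)$, and keeps
$$\mathcal A_{\ell+1}=\Big\{a\in\mathcal A_\ell:\ \max_{b\in\mathcal A_\ell}\langle a-b,\hat\psi_\ell\rangle\le2\varepsilon_\ell\Big\}.$$
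The tuning of Ji et al. is
$$M=\hat C^2d^3\log(d)\log^2(T/\delta),\qquad\delta=1/T,\tag{3}$$
where $\hat C$ is a sufficiently large constant whose value they leave implicit. We need only
$$M\ge(12Bd\log T)^2.\tag{4}$$
Since $d\log d\ge1$, the tuning (3) satisfies (4) whenever $\hat C\ge6B$.

### 4.2. Regret Analysis

The instance-dependent bound is meaningful only when $a_*$ is unique. We assume this and set
$$H=\max_{a\ne a_*}\frac{\Delta_a+\Gamma_{a,a_*}^2}{\Delta_a^2}\ \ge\ \frac1D .$$
Proposition 2 with $n=0$ and $b=a_*$ gives
$$\mathbb E[\mathcal R_{\mathrm{RISE++}}(T)]\le\sigma^2+H\,\mathbb E\sum_{t=1}^T\Delta_{A_t}^2 .\tag{5}$$
We show that each phase contributes $O(M)$ to the sum of squared gaps.

By (4), $M\ge d^2\ge1$, so phase $\ell$ lasts at least $4^\ell$ rounds. The first $L=\lceil\log_4T\rceil$ phases therefore cover the horizon. For the analysis, let them all run to completion.

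Let $W_\ell=\max_{a\in\mathcal A_\ell}|\langle a,\hat\psi_\ell-\psi_*\rangle|$ and $p=2\lceil\log T\rceil\le4\log T$. Apply Proposition 1 conditionally on the history before phase $\ell$. Markov's inequality and (4) give
$$\Pr[W_\ell>\varepsilon_\ell]\le\big(Bpd/\sqrt M\big)^p\le3^{-p}\le T^{-2}.$$
Thus the event $G=\{W_\ell\le\varepsilon_\ell\text{ for all }\ell\le L\}$ fails with probability at most $1/T$.

Suppose that $G$ holds and $a_*\in\mathcal A_\ell$ for some $\ell\le L$. Then $\langle a_*-b,\hat\psi_\ell\rangle\le-\Delta_b+2\varepsilon_\ell\le2\varepsilon_\ell$ for all $b\in\mathcal A_\ell$, so $a_*$ survives. Moreover, every survivor $a$ satisfies
$$\Delta_a\le\langle a-a_*,\hat\psi_\ell\rangle+2\varepsilon_\ell\le4\varepsilon_\ell=8\varepsilon_{\ell+1}.$$
In phase 1, all gaps are at most $D=2D\varepsilon_1$. By induction, every action played in phase $\ell\le L$ has gap at most $\max\{8,2D\}\,\varepsilon_\ell$. Hence, on $G$,
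$$\sum_{t=1}^T\Delta_{A_t}^2\lesssim\sum_{\ell=1}^L\varepsilon_\ell^2\Big(\frac M{\varepsilon_\ell^2}+d^2\Big)\le LM+d^2\lesssim M\log T .$$
Off $G$ the sum is at most $D^2T$, which adds at most $D^2$ to its expectation. Substituting into (5) and using $H\ge1/D$ proves the following.

**Theorem 2.** *Suppose that $a_*$ is unique and that $M$ satisfies (4). Then*
$$\mathbb E[\mathcal R_{\mathrm{RISE++}}(T)]\lesssim HM\log T .$$
*In particular, the tuning (3), with any constant $\hat C\ge6B$, gives*
$$\mathbb E[\mathcal R_{\mathrm{RISE++}}(T)]=O\bigg(\max_{a\ne a_*}\frac{\Delta_a+\Gamma_{a,a_*}^2}{\Delta_a^2}\ d^3\log(d)\log^3T\bigg).$$
*Taking equality in (4) gives $O(Hd^2\log^3T)$.*

**Remark 2 (Comparison with the Original Bound).** Let $\Delta=\min_{a\ne a_*}\Delta_a$. Theorem 2 of Ji et al. (2022a) states the second display above with the additional term $d^2(\log_2(1/\Delta)+\Delta)$. This term is nonnegative, so our statement implies theirs. The last line of their proof has $\Gamma_{\max}^2/\Delta^2+1/\Delta$ in place of $H$, where $\Gamma_{\max}=\max_{a,b}\Gamma_{a,b}$. That quantity can be much larger than $H$, whereas (5) yields $H$ itself.

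**Remark 3 (Approximate Designs).** The design enters only through (1) and the size of its support. If $g(Q)\le cd$ and the support has at most $cd^2$ points for a constant $c\ge1$, both theorems hold with $B$ replaced by $\sqrt c\,B$.

## 5. Conclusion

Both regret guarantees for risk-aware linear bandits follow from a suitable choice of center and one Gaussian moment bound. With these in hand, the analyses reduce to the familiar risk-neutral ones. We have not determined whether the resulting dependence on $d$ is optimal.

# Online Companion

## A. Omitted Proofs

### A.1. Proof of Proposition 1

**Gaussian Moments.** For any random vector $Y$, the triangle inequality in $L^{p/2}$ gives
$$\|Y\|_{L^p}^2\le\sum_t\|Y_t\|_{L^p}^2 .\tag{6}$$
If $Y$ is Gaussian, with any mean and covariance, and $p$ is even, then
$$\|Y\|_{L^p}\le\sqrt p\,\|Y\|_{L^2}.\tag{7}$$
By (6), it suffices to check this for a scalar $Y=\alpha+\beta Z$ with $Z$ standard normal. Since $\mathbb EZ^p=(p-1)!!\le(p-1)^{p/2}$, we have $\|Y\|_{L^p}\le|\alpha|+\sqrt{p-1}\,|\beta|\le\sqrt{p(\alpha^2+\beta^2)}$.

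**Reduction to Fitted Values.** Let $\mathbf A$ be the deterministic $n\times d$ matrix with rows $A_t^\top$. Each action $b$ is played at least $NQ(b)$ times, so (1) gives $W\le\sqrt{d/N}\,\|\mathbf A(\hat\psi-\psi_*)\|$. It therefore suffices to prove
$$\|\mathbf A(\hat\psi-\psi_*)\|_{L^p}\le Bp\sqrt d .\tag{8}$$

The matrix $P=\mathbf AV^{-1}\mathbf A^\top$ is symmetric, has eigenvalues in $[0,1]$, and has rank at most $d$. Its columns thus satisfy $\|P_t\|\le1$ and $\sum_t\|P_t\|^2\le d$. Also $(I-P)\mathbf A=\lambda\mathbf AV^{-1}$, so for all $x$,
$$\|(I-P)\mathbf Ax\|^2\le\lambda^2x^\top V^{-1}x\le\lambda\|x\|^2 .\tag{9}$$

**The Mean.** The noise vector $\eta$ has independent centered Gaussian coordinates with variances at most $\sigma^2$. Hence
$$u:=\mathbf A(\hat\theta-\theta_*)=P\eta-(I-P)\mathbf A\theta_*$$
is Gaussian, and (9) gives
$$\mathbb E\|u\|^2\le\sigma^2d+\lambda\le\kappa d,\qquad\mathbb Eu_t^2\le\sigma^2+\lambda=\kappa .\tag{10}$$

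**The Variance.** The residual vector is $\eta-u$, and $\mathbb E\eta^2=\mathbf A\phi_*+\omega\mathbf 1$. Expanding $\mathbf A\hat\phi=P\big((\eta-u)^2-\omega\mathbf 1\big)$ gives
$$\mathbf A(\hat\phi-\phi_*)=P(\eta^2-\mathbb E\eta^2)+P\big(u\circ(u-2\eta)\big)-(I-P)\mathbf A\phi_* .$$
We bound the three terms in turn.

1. Let $\eta'$ be an independent copy of $\eta$, and put $\eta^\pm=\eta\pm\eta'$. The $2n$ coordinates of $\eta^+$ and $\eta^-$ are jointly Gaussian and uncorrelated, hence independent. They are centered, with variances at most $2\sigma^2$. Moreover, $\eta^2-\mathbb E\eta^2=\mathbb E[\eta^+\circ\eta^-\mid\eta]$.

   Given $\eta^+$, the vector $P(\eta^+\circ\eta^-)$ is Gaussian with expected squared norm at most $2\sigma^2\|Y\|^2$, where $Y_t=\|P_t\|\,\eta_t^+$. The vector $Y$ is itself Gaussian, with $\mathbb E\|Y\|^2\le2\sigma^2d$. Apply Jensen's inequality, then (7) conditionally on $\eta^+$, then (7) to $Y$:
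$$\|P(\eta^2-\mathbb E\eta^2)\|_{L^p}\le\|P(\eta^+\circ\eta^-)\|_{L^p}\le\sigma\sqrt{2p}\,\|Y\|_{L^p}\le2\sigma^2p\sqrt d .$$

2. Cauchy–Schwarz, (7) with exponent $2p$, and (10) give
$$\|u_t(u_t-2\eta_t)\|_{L^p}\le\|u_t\|_{L^{2p}}\|u_t-2\eta_t\|_{L^{2p}}\le2p\,\|u_t\|_{L^2}\cdot3\sqrt\kappa .$$
Since $P$ is a contraction, (6) and (10) bound the $L^p$ norm of the second term by $6p\sqrt\kappa\,\|u\|_{L^2}\le6\kappa p\sqrt d$.

3. By (9), the third term has norm at most $\omega\sqrt\lambda$.

Finally, $\|u\|_{L^p}\le\sqrt{p\kappa d}$ by (7) and (10). Since $\mathbf A(\hat\psi-\psi_*)=\mathbf A(\hat\phi-\phi_*)-\rho u$, we obtain
$$\|\mathbf A(\hat\psi-\psi_*)\|_{L^p}\le8\kappa p\sqrt d+\omega\sqrt\lambda+\rho\sqrt{p\kappa d}\le Bp\sqrt d,$$
which is (8). ∎

### A.2. Proof of Proposition 2

The rewards of $\pi^*$ are i.i.d., so
$$\mathbb E\xi_{\pi^*}(T)=(T-1)\sigma_{a_*}^2-\rho T\mu_{a_*}\ge Tm_*-\sigma^2 .$$
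The sample mean minimizes the sum of squared deviations, so $\sum_t(X_t-\bar X)^2\le\sum_t(X_t-\mu_b)^2$ on every sample path. Since $X_t-\mu_b=\eta_t+\Gamma_{A_t,b}$ and $\mathbb EX_t=\mathbb E\mu_{A_t}$,
$$\mathbb E[\mathcal R_\pi(T)]\le\sigma^2+\sum_{t=1}^T\mathbb E\big[(\eta_t+\Gamma_{A_t,b})^2-\rho\mu_{A_t}-m_*\big].$$

For $t>n$, both $A_t$ and $b$ are $\mathcal F_{t-1}$-measurable. The cross term then has mean zero, and the summand equals $\mathbb E[\Delta_{A_t}+\Gamma_{A_t,b}^2]$.

For $t\le n$, we use $(\eta_t+\Gamma_{A_t,b})^2\le2\eta_t^2+8$. The summand is then at most $\mathbb E[\Delta_{A_t}+\sigma_{A_t}^2]+8\le D+\sigma^2+8$. ∎
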